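\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cH}{\mathcal H}
\newcommand{\cF}{\mathcal F}
\newcommand{\cC}{\mathcal C}
\newcommand{\cY}{\mathcal Y}
\newcommand{\fg}{\mathfrak g}
\newcommand{\fk}{\mathfrak k}
\newcommand{\fh}{\mathfrak h}
\newcommand{\fb}{\mathfrak b}
\newcommand{\sK}{\mathsf K}
\newcommand{\D}{\mathrm D}
\newcommand{\eps}{\varepsilon}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Sym}{\operatorname{Sym}}
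\newcommand{\Ree}{\operatorname{Re}}
\newcommand{\Img}{\operatorname{Im}}

\title{Classical Sufficiency under Compact Symmetry:\\ A Dichotomy for Algebraic Quantum Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A measurement is quantum-to-classically sufficient within a class if its outcome can be randomized into the outcome of every other member of the class. Weak Schur sampling has this property among unitarily invariant measurements. We decide when a sufficient invariant measurement exists, exactly or asymptotically, for an arbitrary compact symmetry group in finite dimension. The data are $n$ copies of a pure state from an invariant irreducible complex algebraic family, or of a mixed state constrained only by a bound on its rank.

The answer is governed by one integer, the complexity $c$ of the group action. If $c=0$, measuring the representation label is exactly sufficient for every $n$. If $c\ge1$, the group-averaged experiment asymptotically contains the coherent states of $c$ bosonic modes. The deficiency of every invariant measurement then exceeds $1/16$ for all large $n$, whatever the group and the dimension, and its lower limit tends to one exponentially in $c$. The least error of measuring and re-preparing the averaged state has lower limit at least $1-2^{-c}$, a bound attained for every $c$. In these models, asymptotic sufficiency is therefore possible only when exact sufficiency holds at every sample size.

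For the model of all states on $\C^d$, we deduce that only three connected symmetry groups, up to phases and conjugation, admit asymptotically sufficient measurements. We also settle the question for several qudits in a common unknown frame and for local unitary invariants.
\end{abstract}

\section{Introduction}

A quantum model $\cQ=\{\rho_\theta\}$ produces data only after a positive operator-valued measure (POVM) $M$ has been chosen. The data then follow the classical experiment
\[
 \{P^M_\theta\},\qquad P_\theta^M(B)=\Tr[\rho_\theta M(B)].
\]
The best choice of $M$ usually depends on the loss and the prior, and the copies spent on one question cannot be reused for another. Lahiry \cite{Lahiry} isolated the situation in which this conflict disappears. A measurement is \emph{quantum-to-classically sufficient} relative to a class if its experiment Blackwell-dominates the experiment of each member of the class. For the class of unitarily invariant POVMs on $n$ copies of a qudit, he showed that weak Schur sampling is sufficient. One data set then serves every decision problem about the spectrum.

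That paper leaves two problems open. The first is to recognize the situations in which no sufficient measurement exists. The second is to develop an asymptotic theory, in which the simulation error, or deficiency, is only required to vanish as $n\to\infty$. Classical statistics suggests that the second notion should be much more flexible than the first. Exact sufficient statistics of fixed dimension are essentially confined to exponential families, whereas asymptotically sufficient ones exist in regular parametric models generally \cite{LeCam}.

We solve both problems for compact symmetry groups acting on algebraic models. These include all pure states, all mixed states of bounded rank, product states and Slater determinants. In this setting the classical picture fails: passing to the limit creates no new sufficient measurements, and every failure is a failure by a universal margin.

\subsection{Main contributions}

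Let a compact group $G$, containing the phases, act unitarily on a finite-dimensional space $W$ and preserve an irreducible complex algebraic cone $X\subset W$. We observe $n$ copies of an unknown unit vector of $X$. The \emph{complexity} $c$ is the smallest codimension in $X$ of an orbit of a Borel subgroup of the complexified group. It is found by computing the generic rank of one matrix. Write $\Delta_n$ for the smallest deficiency of an invariant measurement relative to all the others. Write $\delta_n$ for the smallest worst-case trace distance with which the group-averaged state can be measured and re-prepared.

Our main result, Theorem~\ref{thm:main}, is the following alternative.
\begin{itemize}
\item If $c=0$, an exactly sufficient invariant measurement exists for every $n$, and $\Delta_n=\delta_n=0$.
\item If $c\ge1$, then
\[
 \liminf_{n\to\infty}\Delta_n\ge\max\Big\{\sqrt{\tfrac23}-\tfrac34,\ 1-2e^{-c/130}\Big\}>\frac1{16},
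 \qquad
 \liminf_{n\to\infty}\delta_n\ge1-2^{-c}.
\]
\end{itemize}
The bound on $\delta_n$ is optimal for every $c$. The group may be disconnected and the cone may be singular.

The second case rests on an embedding theorem, Theorem~\ref{thm:embedding}. For every radius and every accuracy, and all large $n$, a subfamily of the averaged states can be converted to and from the $c$-mode coherent states of that radius. The obstacle is that an unknown group element generally adds noise to the modes that survive averaging, and noisy modes can be nearly classical. A local analysis at an arbitrary point therefore gives no bound independent of the group. We construct points at which $c$ complex directions are almost orthogonal to the orbit, so that the corresponding modes stay almost pure.

Purification transfers the alternative to mixed states constrained only by rank. For the model of all states on $\C^d$, the case $c=0$ occurs precisely when the identity component of the group, with phases adjoined, is conjugate to
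\[
 U(d),\qquad U(d-1)\times U(1),\qquad\text{or}\qquad U(1)\cdot USp(4)\quad(d=4).
\]
For all other connected groups, apart from one explicit family, exact sufficiency fails from six copies onward (Theorem~\ref{thm:classification}). Two mixed qubits in a common unknown frame admit a sufficient measurement, but two mixed qutrits do not admit one even asymptotically. Among full models of bounded rank under local unitaries, only bipartite pure states admit one (Section~\ref{sec:applications}).

\subsection{Relation to existing notions and literature}

The closest work is \cite{Lahiry}, from which we take the definitions of sufficiency and deficiency. It proves a block-factorization criterion, a converse under an identifiability condition, and sufficiency in two examples. Its connection with efficient testing is discussed in \cite{KLY}. The positive half of our alternative is an application of that criterion. Optimality of a representation label was known earlier for the spectrum \cite{CHW}, for the relative orientation of two spins \cite{BRS}, for the overlap of two pure states \cite{Fanizza}, and for bipartite pure states \cite{CWZ}. Jen\v cov\'a \cite{Jencova} showed that a channel preserving all binary testing errors is reversible, which ties exact sufficiency to commutativity. Our criterion at fixed $n$ is elementary in the same spirit. The principal new content is the embedding theorem and the resulting gap.

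The geometric vocabulary is classical. Complexity is due to Luna and Vust \cite{LV}, and varieties with $c=0$ are called spherical. Vinberg and Kimel'fel'd \cite{VK} related them to multiplicity-free representations, and Guillemin and Sternberg \cite{GS} related multiplicity-freeness to Poisson commutativity of invariants. Spherical linear actions were classified in \cite{Kac,BR,Leahy}. The three groups displayed above form the unitary case of Kr\"amer's classification \cite{Kramer}. We rederive that list to obtain the bound of six copies. Spherical actions were used to compare local unitary orbits in \cite{HKS}. Our induction on slices at highest weight vectors is a metric adaptation of the local structure theorem of Brion, Luna and Vust \cite{BLV} and of Knop's algorithm \cite{Knop}.

On the statistical side, we use local asymptotic normality for pure states \cite{BGN} and a preliminary estimate from a small part of the sample, as in \cite{GM}. The one-mode benchmark $1/2$ for measuring and re-preparing coherent states is due to Hammerer, Wolf, Polzik and Cirac \cite{HWPC}. We obtain its multimode form by an operator bound of the kind used in \cite{CX}. Gu\c t\u a, Bowles and Adesso \cite{GBA} transferred such benchmarks to many copies of a qubit, with no nuisance group present.

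\subsection*{Organization of the paper}

Section~\ref{sec:prelim} collects background. Section~\ref{sec:deficiency} defines the two measures of error and bounds them for coherent states. Section~\ref{sec:symmetry} contains the general theory. Sections~\ref{sec:mixed} and~\ref{sec:applications} apply it, and Section~\ref{sec:discussion} lists what remains open. The longer proofs are in the appendices.

\subsection{Notation}

For a unit vector $\psi$ we put $[\psi]=|\psi\rangle\langle\psi|$. The trace distance is $\D(\rho,\sigma)=\frac12\|\rho-\sigma\|_1$, and total variation distance also takes values in $[0,1]$. The orthogonal projection onto a complex subspace $Z$ is $P_Z$. Dimensions of spaces and varieties are complex. Outcome spaces are standard Borel. We write $USp(m)\subset U(m)$ for the compact symplectic group, $m$ even, and $S_\lambda V$ for the Schur module of a partition $\lambda$.

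\section{Preliminaries}\label{sec:prelim}

\subsection{Compact groups and algebraic cones}

A unitary representation is \emph{multiplicity-free} if no irreducible constituent is repeated, or equivalently if its commutant is commutative. This property passes from a subgroup to the whole group. For a connected group it means that the highest weight vectors of each weight span at most a line. We refer to \cite{GW} for highest weight theory, Schur--Weyl duality and the classical branching rules.

An \emph{irreducible cone} is a nonzero irreducible closed complex algebraic subset $X\subset W$ that is stable under scalars. Its nonzero smooth points form a connected, dense complex manifold $X^\circ$. If a compact connected group $K\subset U(W)$ preserves $X$, its complexification $K_\C$ preserves both $X$ and $X^\circ$.

We use two standard theorems. By Borel's fixed point theorem, the closure of every $K_\C$-orbit in the projective space $\mathbb P(W)$ contains a highest weight line. By the principal orbit theorem \cite[Chapter~IV]{Bredon}, a smooth action of a compact Lie group on a connected manifold has an open dense set of \emph{principal} points. At such a point the stabilizer acts trivially on the normal space to the orbit.

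\subsection{Coherent states}

The Fock space over $Z\cong\C^c$ is $\cF(Z)=\bigoplus_k\Sym^kZ$, and its coherent states are
\[
 |z\rangle=e^{-\|z\|^2/2}\bigoplus_{k\ge0}\frac{z^{\otimes k}}{\sqrt{k!}},\qquad z\in Z.
\]
They factor over orthogonal decompositions of $Z$. Since $|\langle z|w\rangle|^2=e^{-\|z-w\|^2}$, the trace distance between two of them is at most $\|z-w\|$. Homodyne detection measures, in each mode $j$, either $\Ree z_j$ or $\Img z_j$, with independent $N(0,1/4)$ errors.

\section{Induced classical experiments and their deficiency}\label{sec:deficiency}

\begin{definition}[Sufficiency and deficiency \cite{Lahiry}]
Let $\mathfrak M$ be a class of POVMs. A member $M$ is \emph{sufficient} for $\cQ$ relative to $\mathfrak M$ if each $N\in\mathfrak M$ satisfies $P^N_\theta=\sK P^M_\theta$ for all $\theta$, with a Markov kernel $\sK$ independent of $\theta$. The least deficiency in the class is
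\[
 \Delta(\cQ;\mathfrak M)=\inf_{M\in\mathfrak M}\ \sup_{N\in\mathfrak M}\ \inf_{\sK}\ \sup_\theta\|\sK P_\theta^M-P^N_\theta\|_{\mathrm{TV}}.
\]
We write $\Delta(\cQ)$ when $\mathfrak M$ consists of all POVMs.
\end{definition}

\begin{definition}[Re-preparation error]
We put $\delta(\cQ)=\inf_\Phi\sup_\theta\D(\Phi(\rho_\theta),\rho_\theta)$, where $\Phi$ ranges over the measure-and-prepare channels $\Phi(\rho)=\int\tau_x\Tr[\rho M(dx)]$.
\end{definition}

Any POVM can be applied to the re-prepared state, so $\Delta(\cQ)\le\delta(\cQ)$. Neither quantity increases on passing to a subfamily.

\begin{lemma}[Stability]\label{lem:stability}
Let $\cQ=\{\rho_\theta\}$ and $\cQ'=\{\sigma_\theta\}$. Suppose that channels $T$ and $R$ satisfy $\D(T\rho_\theta,\sigma_\theta)\le\eta$ and $\D(R\sigma_\theta,\rho_\theta)\le\eta$ for all $\theta$. Then $|\Delta(\cQ)-\Delta(\cQ')|\le2\eta$ and $|\delta(\cQ)-\delta(\cQ')|\le2\eta$.
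\end{lemma}

\begin{proof}
Let $M$ be a POVM for $\cQ'$ and $N$ a POVM for $\cQ$. A kernel that simulates $N\circ R$ from $M$ on $\cQ'$ also simulates $N$ from $M\circ T$ on $\cQ$, with additional error at most $2\eta$. For $\delta$, replace $\Phi$ by $R\circ\Phi\circ T$. Then exchange the two experiments.
\end{proof}

Our reference experiment is $\cQ^{\mathrm{coh}}_{c,L}=\{|z\rangle\langle z|:z\in\C^c,\ \|z\|\le L\}$. Put
\[
 \kappa_c=\max\Big\{\sqrt{\tfrac23}-\tfrac34,\ 1-2e^{-c/130}\Big\}>\frac1{16}.
\]

\begin{prop}[Bounds for coherent states]\label{prop:coherent}
For every $c\ge1$,
\[
 \lim_{L\to\infty}\Delta(\cQ^{\mathrm{coh}}_{c,L})\ge\kappa_c,\qquad
 \lim_{L\to\infty}\delta(\cQ^{\mathrm{coh}}_{c,L})\ge1-2^{-c}.
\]
\end{prop}

The proof is in Appendix~\ref{app:lemmas}. For the first bound, one measurement would have to simulate incompatible homodyne detections at once.

\section{Symmetry in algebraic models: Complexity and sufficiency}\label{sec:symmetry}

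\subsection{Invariant experiments}

Throughout this section, $W$ is a finite-dimensional Hilbert space, $X\subset W$ is an irreducible cone, and $G\subset U(W)$ is a closed subgroup preserving $X$. Phases do not act on states, so we assume that $G$ contains $U(1)$. The experiment is
\[
 \cQ_n=\{[\psi]^{\otimes n}:\psi\in X,\ \|\psi\|=1\}.
\]
Let $\mathfrak M_G$ be the class of POVMs whose effects commute with every $g^{\otimes n}$, $g\in G$. Define
\[
 \bar\rho_{n,\psi}=\int_G[g\psi]^{\otimes n}\,dg,\qquad \overline\cQ_n=\{\bar\rho_{n,\psi}\}.
\]
Measuring $\bar\rho_{n,\psi}$ with any POVM is the same as measuring $[\psi]^{\otimes n}$ with the group average of that POVM. The two quantities of interest are thus
\[
 \Delta_n:=\Delta(\cQ_n;\mathfrak M_G)=\Delta(\overline\cQ_n),\qquad\delta_n:=\delta(\overline\cQ_n).
\]
An asymptotically sufficient sequence of invariant measurements exists exactly when $\Delta_n\to0$.

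\begin{definition}[Complexity]
Let $\fg$ be the Lie algebra of $G$ and $\fb$ a Borel subalgebra of $\fg_\C$. The complexity of the action is
\[
 c=\dim X-\max_{\psi\in X}\dim\fb\psi .
\]
\end{definition}

Borel subalgebras are conjugate, so $c$ does not depend on $\fb$. It depends on $G$ only through the identity component $G^0$. Clearly $c\ge\dim X-\dim\fb$.

\subsection{Exact sufficiency}

Let $\cH_n$ be the span of the vectors $\psi^{\otimes n}$, $\psi\in X$. Its dual is the space $\C[X]_n$ of homogeneous polynomial functions of degree $n$ on $X$. The \emph{isotypic measurement} $M^\star_n$ consists of the projections onto the $G$-isotypic components of $W^{\otimes n}$.

\begin{theorem}[Sufficiency at a fixed sample size]\label{thm:exact}
For each $n$ the following are equivalent:
\begin{enumerate}[label=\textup{(\roman*)}]
\item $\cH_n$ is multiplicity-free under $G$;
\item $M_n^\star$ is sufficient for $\cQ_n$ relative to $\mathfrak M_G$;
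\item $\delta_n=0$;
\item $\Delta_n=0$.
\end{enumerate}
If $G$ is connected and these conditions fail for some $n$, they fail for all larger $n$.
\end{theorem}

\begin{proof}
Under (i), Schur's lemma gives $\bar\rho_{n,\psi}=\sum_\pi p_\psi(\pi)\tau_\pi$. Here $\tau_\pi$ is the maximally mixed state on the constituent $\pi$ of $\cH_n$, and $p_\psi$ is the outcome law of $M_n^\star$. Preparing $\tau_\pi$ after the outcome $\pi$ restores the averaged state. This gives (ii) and (iii), and each of them implies (iv).

For the converse, we first note that the states in $\cQ_n$ span all operators on $\cH_n$. Suppose that $\langle\psi^{\otimes n}|A|\psi^{\otimes n}\rangle=0$ on $X$. The function $\langle\chi^{\otimes n}|A|\psi^{\otimes n}\rangle$ on $X^\circ\times X^\circ$ is antiholomorphic in $\chi$, holomorphic in $\psi$, and zero on the diagonal. Since $X^\circ$ is connected, it vanishes identically, and $A=0$.

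Now assume (iv), and let $P,Q$ be invariant projections on $\cH_n$. Both binary tests can be simulated from one measurement with arbitrarily small error. Running the two kernels on the same outcome defines a four-outcome POVM on $\cH_n$. Along a subsequence these POVMs converge, and by the spanning property the limit has marginals $P$ and $Q$. Jointly measurable projections commute. Hence the commutant of $G$ on $\cH_n$ is commutative, which is (i).

Finally, let $G$ be connected and take two independent highest weight vectors of equal weight in $\C[X]_n$. Multiply both by a highest weight vector of $\C[X]_1$. The products remain independent because $\C[X]$ has no zero divisors.
\end{proof}

\subsection{Asymptotic sufficiency}

A repeated constituent makes $\Delta_n$ positive, but the argument above gives no control as $n$ grows. The next theorem supplies that control.

\begin{theorem}[Embedding of coherent states]\label{thm:embedding}
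Suppose that $c\ge1$, and let $L,\eta>0$. For all sufficiently large $n$ there are unit vectors $\psi_{n,z}\in X$, indexed by $z\in\C^c$ with $\|z\|\le L$, and channels $T_n,R_n$ such that
\[
 \sup_{\|z\|\le L}\D\big(T_n(|z\rangle\langle z|),\bar\rho_{n,\psi_{n,z}}\big)\le\eta,
 \qquad
 \sup_{\|z\|\le L}\D\big(R_n(\bar\rho_{n,\psi_{n,z}}),|z\rangle\langle z|\big)\le\eta .
\]
\end{theorem}

The proof is in Appendix~\ref{app:main}. We can now prove the main result.

\begin{theorem}[Dichotomy]\label{thm:main}
Let $X$ be an irreducible cone preserved by the compact group $G$, with complexity $c$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item If $c=0$, then for every $n$ the isotypic measurement is sufficient relative to $\mathfrak M_G$, and $\Delta_n=\delta_n=0$.
\item If $c\ge1$, then $\liminf_n\Delta_n\ge\kappa_c$ and $\liminf_n\delta_n\ge1-2^{-c}$.
\item If $X=W$ and $G/U(1)$ is finite, then $c=\dim W-1$ and $\delta_n\to1-2^{-c}$.
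\end{enumerate}
\end{theorem}

\begin{proof}
(a) A Borel subgroup of $G^0_\C$ has a dense orbit in $X$. A highest weight vector in $\C[X]_n$ is therefore determined by its weight and by its value at one point of that orbit. So $\cH_n$ is multiplicity-free under $G^0$, and hence under $G$. Apply Theorem~\ref{thm:exact}.

(b) Theorem~\ref{thm:embedding} and Lemma~\ref{lem:stability} give
$\liminf_n\Delta_n\ge\Delta(\cQ^{\mathrm{coh}}_{c,L})-2\eta$
for all $L$ and $\eta$, and likewise for $\delta_n$. Let $\eta\to0$ and $L\to\infty$, and use Proposition~\ref{prop:coherent}.

(c) Here $\fb\psi=\C\psi$, so $c=\dim W-1$. Put $D_n=\binom{n+c}{c}$. Measure with the POVM $D_n[\chi]^{\otimes n}d\chi$ on $\Sym^nW$, where $d\chi$ is uniform on the unit sphere, and prepare $[\chi]^{\otimes n}$. On input $[\psi]^{\otimes n}$, the output commutes with the unitaries that preserve $\C\psi$. It therefore has $\psi^{\otimes n}$ as an eigenvector, with eigenvalue
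\[
 D_n\int|\langle\chi|\psi\rangle|^{4n}d\chi=\frac{D_n}{D_{2n}}\ge2^{-c}.
\]
The trace distance is thus at most $1-2^{-c}$. By convexity the same holds for averaged states, and (b) gives the matching lower bound.
\end{proof}

In case (a), symmetrization as in \cite{Lahiry} reduces every minimax problem whose loss depends only on the orbit to a classical problem for the label $\pi$. The same holds for Bayes problems with an invariant prior. In case (b), the inequality $\Delta_n\le\delta_n$ and part (c) show that the exponential dependence of $\kappa_c$ on $c$ has the right form.

\begin{remark}[The role of irreducibility]
Let $G=U(1)$, and let $X$ be the union of two distinct nonorthogonal lines. The two states become distinguishable as $n$ grows, so $\Delta_n\to0$. Yet no measurement is exactly sufficient. On the span of the two tensor powers, the projection onto either state is determined by its two expectations, and these projections do not commute. Thus the dichotomy does not extend to arbitrary models.
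\end{remark}

\section{Sufficiency for mixed states of qudits}\label{sec:mixed}

\subsection{Reduction to pure states}

We allow several sources. Let a compact group $G$ act unitarily on finite-dimensional spaces $V_1,\dots,V_k$, and let $1\le r_j\le\dim V_j$. Consider the experiment
\begin{equation}\label{eq:mixed}
 \big\{\rho_1^{\otimes n}\otimes\dots\otimes\rho_k^{\otimes n}:\ \rho_j\text{ a state on }V_j,\ \operatorname{rank}\rho_j\le r_j\big\}
\end{equation}
with the class of $G$-invariant POVMs. Its \emph{purified model} is the cone $X$ of product vectors in $\bigotimes_j(V_j\otimes\C^{r_j})$, acted on by $G\times\prod_jU(r_j)$. This cone is irreducible, and we call its complexity the complexity of \eqref{eq:mixed}.

\begin{prop}[Purification]\label{prop:purification}
The experiment \eqref{eq:mixed} has the same $\Delta_n$ and $\delta_n$ as its purified model, so parts \textup{(a)} and \textup{(b)} of Theorem~\ref{thm:main} determine its behaviour. A sufficient invariant measurement exists at sample size $n$ if and only if
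\[
 S_{\lambda^1}V_1\otimes\dots\otimes S_{\lambda^k}V_k
\]
is multiplicity-free under $G$ for all partitions $\lambda^j\vdash n$ with at most $r_j$ rows. In that case, weak Schur sampling of each source followed by the isotypic measurement of $G$ is sufficient.
\end{prop}

\begin{proof}
For one source, let $\psi\in V\otimes\C^r$ purify $\rho$. The random purification channel \cite{TWZ} (see also \cite{CWZ}) maps $\rho^{\otimes n}$ to the $U(r)$-average of $[\psi]^{\otimes n}$, for every $\rho$ of rank at most $r$. The partial trace maps it back. Applying these channels to each source and averaging over $G$ shows that the two averaged experiments are interconvertible. Now use Lemma~\ref{lem:stability} with $\eta=0$.

For the purified model, $\cH_n$ is the tensor product of the spaces
\[
 \Sym^n(V_j\otimes\C^{r_j})=\bigoplus_{\lambda\vdash n}S_\lambda V_j\otimes S_\lambda\C^{r_j}.
\]
The nonzero modules $S_\lambda\C^{r_j}$ are irreducible and pairwise inequivalent. Condition (i) of Theorem~\ref{thm:exact} is therefore the stated one. When it holds, the averaged state of \eqref{eq:mixed} is maximally mixed on each block selected by the stated measurement, which is then sufficient.
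\end{proof}

\subsection{Classification of the symmetries}

\begin{theorem}[All states of one qudit]\label{thm:classification}
Let $d\ge2$, let $G\subset U(d)$ be closed, and let the model consist of all states on $\C^d$. Write $K$ for the identity component of $U(1)\cdot G$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item If $K$ is conjugate to $U(d)$, to $U(d-1)\times U(1)$, or, for $d=4$, to $U(1)\cdot USp(4)$, then a sufficient invariant measurement exists for every $n$.
\item In every other case, $\liminf_n\Delta_n>1/16$ and $\liminf_n\delta_n\ge1/2$.
\item Suppose that $G$ is connected and does not fall under \textup{(a)}. If $K$ is conjugate to $U(1)\cdot SU(d-1)$, a sufficient invariant measurement exists exactly when $n<d(d-1)/2$. Otherwise none exists for any $n\ge6$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:main}. The number six is optimal. For $U(2)\times U(2)\subset U(4)$ the multiplicities are Littlewood--Richardson coefficients, and these are at most one up to degree five.

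For $U(d)$ the sufficient measurement is weak Schur sampling. The group $U(d-1)\times U(1)$ describes a single known reference vector, and the measurement reports a pair of interlacing Young diagrams. For one source under a connected group, the cases with a smaller rank bound can be read from the lists of spherical linear actions in \cite{Kac,BR,Leahy}, applied to $\C^d\otimes\C^r$.

\section{Sufficiency for relational and entanglement properties}\label{sec:applications}

Fidelity, trace distance and relative entropy are unchanged when both of their arguments are conjugated by the same unitary. Our first corollary decides when one measurement serves all such relational questions.

\begin{corollary}[Qudits in a common unknown frame]
In \eqref{eq:mixed}, take $k\ge2$, $V_j=\C^d$ with $d\ge2$, and $G=U(d)$. Then $c=0$ if and only if $k=2$ and either $d=2$ or $\min(r_1,r_2)=1$. For two sources with $r_1=r_2=d$ we have $c\ge(d-1)(d-2)/2$.
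\end{corollary}

\begin{proof}
By Theorem~\ref{thm:main}, $c=0$ exactly when the condition of Proposition~\ref{prop:purification} holds for all $n$. In the listed cases it holds by the Clebsch--Gordan and Pieri rules. If $k\ge3$, it fails at $n=1$, because $(\C^d)^{\otimes k}$ contains $k-1$ copies of $S_{(k-1,1)}\C^d$. If $k=2$, $d\ge3$ and $r_1,r_2\ge2$, it fails at $n=3$, because the tensor square of $S_{(2,1)}\C^d$ contains $S_{(3,2,1)}\C^d$ twice. For the last claim, $\dim X=2d^2-1$ and $\dim\fb=\frac32d(d+1)-2$.
\end{proof}

\begin{corollary}[Local unitary invariants]
Consider all states of rank at most $r$ on $\C^{d_1}\otimes\dots\otimes\C^{d_m}$, where $m\ge2$ and each $d_i\ge2$, under the group $\prod_iU(d_i)$. Then $c=0$ if and only if $m=2$ and $r=1$. For pure states of $m$ qubits, $c\ge2^m-2m-1$.
\end{corollary}

\begin{proof}
The bipartite pure case is the decomposition of $\Sym^n$ used in Proposition~\ref{prop:purification}. For $m$ qubits, $\dim X=2^m$ and $\dim\fb=2m+1$. In particular $c\ge1$ for three qubits, so some symmetric power of $(\C^2)^{\otimes3}$ has two independent highest weight vectors of equal weight.

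In every remaining case the purified space has at least three tensor factors of dimension at least two, each with its full unitary group. Embed $(\C^2)^{\otimes3}$ using the first two basis vectors of three such factors and the first basis vector of the others. The two highest weight vectors remain highest and of equal weight, so $c\ge1$.
\end{proof}

\begin{remark}[Further sufficient measurements]
The theory also gives positive results for nonlinear cones. For Slater determinants of $p$ fermions in $m$ modes, $\cH_n$ is the Schur module of the rectangle with $p$ rows and $n$ columns. Its restriction to $U(m_1)\times U(m_2)$, with $m_1+m_2=m$, is multiplicity-free by the Littlewood--Richardson rule. Hence one measurement is sufficient, at every sample size, for all properties of a Slater determinant that are invariant under separate changes of basis in the two groups of modes.
\end{remark}

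\section{Discussion}\label{sec:discussion}

For compact symmetries of irreducible algebraic models, exact sufficiency at all sample sizes, asymptotic sufficiency and sphericity are the same property. The sufficiency of weak Schur sampling reflects the sphericity of $\C^d\otimes\C^d$ under $U(d)\times U(d)$. When sphericity fails, the choice of measurement continues to depend on the decision problem however many copies are available. This is compatible with efficient estimation of any single functional, since that requires only a measurement tailored to the functional.

Three questions remain open. First, we have not found the best constant for $\Delta_n$, and we do not know whether $\delta_n\to1-2^{-c}$ for every action. Second, Theorem~\ref{thm:main}(b) gives no estimate of the sample size at which the gap appears, and this sample size depends on the group. Third, our proofs use both the compactness of the group and the complex algebraic structure of the model. They do not cover the displacement symmetry of \cite{Lahiry} or general real submanifolds of mixed states.

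\appendix

\section{Proof of the main theorems}\label{app:main}

\subsection{Proof of Theorem~\ref{thm:embedding}}

We need a geometric lemma and a form of local asymptotic normality. Both are proved in Appendix~\ref{app:lemmas}.

Let a compact connected Lie group $K$, with Lie algebra $\fk$, act unitarily on $W$. Call $\phi\in W$ \emph{$\eps$-aligned} if some Borel subalgebra $\fb\subset\fk_\C$ satisfies
\[
 \operatorname{dist}(\xi\phi,\fb\phi)\le\eps\|\xi\phi\|\qquad\text{for all }\xi\in\fk .
\]
This says that the tangent space of the compact orbit lies almost inside the tangent space of a Borel orbit. The property is unchanged by the action of $K$, by nonzero scalars, and by adding a $K$-fixed vector. The zero vector has it.

\begin{lemma}[Aligned points]\label{lem:aligned}
For every $\eps>0$ there is a compact set $\cC\subset K_\C$, depending only on $\eps$ and the representation, with the following property. Let $K_\C$ act continuously on a topological space $\cY$, let $f:\cY\to W$ be continuous and equivariant, and let $\Omega\subset\cY$ be nonempty and open. Then $\cC\Omega$ contains a nonempty open set on which the values of $f$ are $\eps$-aligned.
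\end{lemma}

\begin{lemma}[Local Fock approximation]\label{lem:lan}
Fix a unit vector $\phi\in W$. There are isometries $J_m:\Sym^mW\to\cF(\phi^\perp)$ such that, for each $A<\infty$,
\[
 \D\big([J_m\chi^{\otimes m}],\ |P_{\phi^\perp}y\rangle\langle P_{\phi^\perp}y|\big)\to0\qquad(m\to\infty),
\]
uniformly over unit vectors $\chi=\phi+y/\sqrt m$ with $\|y\|\le A$.
\end{lemma}

\noindent\textbf{Choice of constants.}
Fix a finite informationally complete POVM on $W$. Linear inversion of its empirical frequencies on $n_1$ copies of $[\chi]$ gives an estimate $\hat\sigma$ with $\E\|\hat\sigma-[\chi]\|_2^2\le C_0/n_1$. The constant $C_0$ does not depend on $\chi$. Choose $\alpha\in(0,1)$, then $B$, then $\eps>0$, so that
\begin{equation}\label{eq:constants}
 \alpha(1+L)\le\eta/3,\qquad B=2\big(\sqrt{C_0}/\alpha+3L\big),\qquad\eps(B+2L)\le\eta/3 .
\end{equation}
These choices are made before the base point is selected.

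\medskip\noindent\textbf{The base point.}
Apply Lemma~\ref{lem:aligned} with $K=G^0$, $\cY=\Omega=X^\circ$, and $f$ the inclusion. It gives a nonempty open set of $\eps$-aligned points in $X^\circ$. This set contains a principal point $\phi$ for the action of $G$, and we rescale it to a unit vector. Let $\fb$ be a Borel subalgebra for which $\phi$ is aligned.

The subspace $\fb\phi$ of the tangent space $T_\phi X$ has codimension at least $c$. Choose a $c$-dimensional complex subspace $Z\subset T_\phi X$ orthogonal to $\fb\phi$, and identify it isometrically with $\C^c$. Since $\fb$ contains the scalars, $Z\perp\phi$. We have
\begin{align}
 \|P_Z\xi\phi\|&\le\eps\|\xi\phi\|&&(\xi\in\fg),\label{eq:orth}\\
 \|hz-z\|&\le2\eps\|z\|&&(z\in Z,\ h\in G_\phi),\label{eq:stab}
\end{align}
where $G_\phi$ is the stabilizer of $\phi$. Inequality \eqref{eq:orth} follows from alignment. For \eqref{eq:stab}, let $z_0$ be the real orthogonal projection of $z$ onto $\fg\phi$. Then
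\[
 \|z_0\|^2=\Ree\langle z,P_Zz_0\rangle\le\eps\|z\|\,\|z_0\|.
\]
Since $\phi$ is principal, $h$ fixes $z-z_0$. Thus $\|hz-z\|=\|hz_0-z_0\|\le2\eps\|z\|$.

Because $X$ is a cone that is smooth at $\phi$, and $Z\perp\phi$, we can choose unit vectors
\[
 \psi_{n,z}=\phi+z/\sqrt n+O(1/n)\in X,\qquad\|z\|\le L.
\]
All remainder terms below refer to $n\to\infty$ with $\phi$ fixed. They are uniform in $z$ and in the group elements concerned.

\medskip\noindent\textbf{The channel $T_n$.}
Include $\cF(Z)$ in $\cF(\phi^\perp)$ and apply $J_n^*$, completed arbitrarily to a channel. By Lemma~\ref{lem:lan}, this sends $|z\rangle\langle z|$ to within $o(1)$ of $[\psi_{n,z}]^{\otimes n}$. Averaging over $G$ then gives the first inequality of the theorem.

\medskip\noindent\textbf{The channel $R_n$.}
Compute $\hat\sigma$ from $n_1=\lceil\alpha n\rceil$ copies, and choose $\hat g\in G$ minimizing $\|\hat\sigma-[\hat g\phi]\|_2$. Apply $\hat g^{-1}$ to each of the other $m=n-n_1$ copies. Then apply $J_m$, extended arbitrarily off the symmetric subspace, and discard the modes orthogonal to $Z$.

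It suffices to analyse the input $[g\psi_{n,z}]^{\otimes n}$ uniformly in $g\in G$. By Markov's inequality, with probability at least $1-\alpha$,
\[
 \|\hat\sigma-[g\psi_{n,z}]\|_2\le\frac{\sqrt{C_0}}{\alpha\sqrt n}.
\]
Also $\|[g\psi_{n,z}]-[g\phi]\|_2\le3L/\sqrt n$ for large $n$. On this event, the minimizing property of $\hat g$ gives $\|[\hat g\phi]-[g\phi]\|_2\le B/\sqrt n$. Let $k\in G$ be $\hat g^{-1}g$ multiplied by a phase that makes $\langle\phi,k\phi\rangle\ge0$. Then
\[
 \|k\phi-\phi\|\le\|[k\phi]-[\phi]\|_2\le B/\sqrt n .
\]

The orbit $G\phi$ is a compact submanifold with tangent space $\fg\phi$. Hence $k\phi-\phi=\xi\phi+O(1/n)$ for some $\xi\in\fg$, and \eqref{eq:orth} yields
\[
 \sqrt m\,\|P_Z(k\phi-\phi)\|\le\eps B+o(1).
\]
By compactness the distance from $k$ to $G_\phi$ is $o(1)$, so \eqref{eq:stab} yields $\|kz-z\|\le2\eps L+o(1)$.

Conditionally on the first stage, each remaining copy is in the state $k\psi_{n,z}=\phi+y/\sqrt m$, where
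\[
 y=\sqrt m\,(k\phi-\phi)+\sqrt{m/n}\;kz+o(1).
\]
The vector $y$ is bounded. By Lemma~\ref{lem:lan}, the conditional output is within $o(1)$ of the coherent state $|P_Zy\rangle$. The preceding estimates give
\[
 \|P_Zy-z\|\le\eps B+2\eps L+\alpha L+o(1).
\]
Adding the failure probability $\alpha$ and using \eqref{eq:constants}, the total error is at most $2\eta/3+o(1)$. Averaging over $g$ proves the second inequality. \qed

\subsection{Proof of Theorem~\ref{thm:classification}}

Write $V=\C^d$. By Proposition~\ref{prop:purification}, we must determine the multiplicities of $K$ in the modules $S_\lambda V$.

\medskip\noindent\textbf{The listed groups.}
The group $U(d)$ acts irreducibly on $S_\lambda V$. Restriction to $U(d-1)\times U(1)$ gives one copy of $S_\mu\C^{d-1}$ for each $\mu$ interlacing $\lambda$. The inclusion $USp(4)\subset SU(4)$ is $\mathrm{Spin}(5)\subset\mathrm{Spin}(6)$, whose branching rule is also multiplicity-free. This proves (a).

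Under $U(1)\cdot SU(d-1)$, two interlacing partitions give equivalent modules exactly when they differ by a multiple of $(1,\dots,1)$. Two distinct such partitions exist exactly when $\lambda_1>\dots>\lambda_d\ge0$. A partition of $n$ with this property exists exactly when $n\ge d(d-1)/2$.

We show that every other $K$ has a repeated constituent in some $S_\lambda V$ with $|\lambda|\le6$. The last assertion of Theorem~\ref{thm:exact} then gives (c). Every group outside (a) thus has $c\ge1$, and Theorem~\ref{thm:main} gives (b).

\medskip\noindent\textbf{Reducible actions.}
If $V$ is a sum of three nonzero invariant subspaces, $S_{(2,1)}V$ contains their tensor product twice. If $V=V_1\oplus V_2$ with both dimensions at least two, $S_{(3,2,1)}V$ contains $S_{(2,1)}V_1\otimes S_{(2,1)}V_2$ twice. We may therefore assume that $V=V_1$ or $V=V_1\oplus\C$, with $V_1$ irreducible.

\medskip\noindent\textbf{Self-dual actions.}
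The following modules have a repeated constituent.
\begin{enumerate}[label=(\arabic*)]
\item $S_{(4,2)}\C^m$ under $O(m)$, for $m\ge3$. For $m\ge4$, Littlewood's restriction rule \cite{HTW} gives the traceless symmetric square twice, from the even partitions $(4)$ and $(2,2)$. For $m=3$, the constituents have dimensions $1,5,5,7,9$, and the two of dimension $5$ are equivalent.
\item $S_{(2,2,1,1)}\C^m$ under $USp(m)$, for $m\ge6$. For $m\ge8$, the symplectic form of the rule gives the traceless exterior square twice, from $(1,1,1,1)$ and $(2,2)$. For $m=6$, the identity $s_{(2,2,1,1)}=e_4e_2-e_5e_1$ gives the decomposition $90+70+2\cdot14+1$.
\item $S_{(3,1)}(\Sym^3\C^2)$ under $SU(2)$. It has dimension $45$ and even weights at most $10$. A multiplicity-free module with such weights has dimension at most $1+3+\dots+11=36$.
\end{enumerate}

\medskip\noindent\textbf{Passage to a Levi subgroup.}
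Let $I$ be a set of simple roots and $K_I$ the corresponding Levi subgroup. Let $V_I\subset V_1$ be the irreducible $K_I$-module generated by the highest weight vector. Positive root vectors outside the Levi subalgebra annihilate $V_I$. So a highest weight vector for $K_I$ in $S_\lambda V_I$ is a highest weight vector for $K$ in $S_\lambda V$. The centre of $K_I$ acts on $V_I$ by scalars. It therefore suffices to find $I$ such that the derived group of $K_I$ acts on $V_I$ through a subgroup of one of the groups in (1)--(3).

Consider the Dynkin labels of $V_1$, and recall that a self-dual irreducible module is orthogonal or symplectic.
\begin{itemize}
\item If some label is at least two, take that node. Then $V_I=\Sym^\ell\C^2$ with $\ell\ge2$, which is covered by (1), (2) or (3).
\item If all labels are at most one and two of them equal one, take those two nodes. Then $V_I$ is self-dual of dimension $4$, $8$, $16$ or $64$, and it is orthogonal when the dimension is $4$.
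\item Suppose that exactly one label is nonzero and that it equals one. If its component is not simply laced, take the whole component. The module is self-dual of dimension at least five, unless it is the defining module of $USp(4)$.
\item If that component is simply laced and the node has at least two neighbours, take the node and two neighbours. This gives the orthogonal module $\Lambda^2\C^4$. If the node is an end of a diagram of type $D$ or $E$, take the path to the branch node together with the two other neighbours of the branch node. This gives the vector module of an even orthogonal group.
\end{itemize}
The cases left over are $\dim V_1=1$, an end node in type $A$, and the defining module of $USp(4)$. In these cases the derived group of $K$ is $SU(V_1)$ or $USp(4)$.

If $V=V_1$, then $K$ is listed in (a). If $V=V_1\oplus\C$ and the derived group is $SU(V_1)$, then $K$ is $U(d-1)\times U(1)$ or $U(1)\cdot SU(d-1)$, according to the dimension of its centre. Finally, suppose that $V=V_1\oplus\C$ and the derived group is $USp(4)$. Then $S_{(2,1,1)}V$ contains $S_{(2,1)}V_1$ and $\Lambda^3V_1$ with the same central character. Each of these contains the defining module of $USp(4)$, so a constituent is repeated in degree four. \qed

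\section{Proof of technical lemmas}\label{app:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:aligned}]
We use induction on $\dim W$, simultaneously for all $K$ and $\eps$. The case $W=0$ is trivial. Fixed vectors do not affect alignment, so we may project them away and assume that $W$ has no nonzero fixed vector. Fix a maximal torus, with Lie algebra $\mathfrak t$, and a system of positive roots.

\medskip\noindent\emph{Step 1: the slice at a highest weight vector.}
Let $v$ be a unit highest weight vector. Its weight $\omega$ is nonzero. Let $H$ be the identity component of its stabilizer, and put $W'=(\fk_\C v)^\perp$. Then $H_\C$ fixes $v$ and preserves $W'$. Moreover $v\perp W'$, so $\dim W'<\dim W$.

Choose root vectors with $E_\alpha^*=E_{-\alpha}$. For $\alpha>0$ and $a\in\C$ we have $(aE_{-\alpha}-\bar aE_\alpha)v=aE_{-\alpha}v$, and $E_{-\alpha}v=0$ exactly when $\alpha\perp\omega$. Writing $\fb^-$ for the negative Borel subalgebra, we obtain
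\begin{equation}\label{eq:hw}
 \fk v+\C v=\fb^-v=\fk_\C v,\qquad
 \fh_\C=(\ker\omega\cap\mathfrak t_\C)\oplus\bigoplus_{\alpha\perp\omega}\C E_\alpha .
\end{equation}
In particular, $\fb^-\cap\fh_\C$ is a Borel subalgebra of $\fh_\C$.

Let $B_r$ be the open ball of radius $r$ in $W'$. By \eqref{eq:hw}, the map
\begin{equation}\label{eq:chart}
 K\times B_r\to\mathbb P(W),\qquad(k,w)\mapsto\C\,k(v+w),
\end{equation}
is a submersion at $(1,0)$. By equivariance, it is a submersion everywhere when $r$ is small.

\medskip\noindent\emph{Step 2: alignment lifts from the slice.}
We claim that $r$ can be taken so small that $v+w$ is $\eps$-aligned for $K$ whenever $w\in B_r$ is $(\eps/2)$-aligned for $H$. The group $H$ acts transitively on the Borel subalgebras of $\fh_\C$. After moving $w$ by $H$, we may assume that it is aligned with respect to $\fb^-\cap\fh_\C$.

Fix a linear complement of $\fh$ in $\fk$, and decompose $\xi\in\fk$ as $\xi_0+\xi_1$ with $\xi_0\in\fh$. The map $\xi_1\mapsto\xi_1v$ is injective. Together with \eqref{eq:hw}, this gives a constant $C$, independent of $\xi$ and $w$, and an element $\zeta_1\in\fb^-$ such that
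\[
 \zeta_1v=\xi_1v,\qquad\|\xi_1\|\le C\|\xi_1v\|,\qquad\|\zeta_1\|\le C\|\xi_1v\|.
\]
Here elements of $\fk_\C$ carry the operator norm on $W$. Choose $\zeta_0\in\fb^-\cap\fh_\C$ with $\|(\xi_0-\zeta_0)w\|\le\frac\eps2\|\xi_0w\|$.

The vectors $\xi_1v\in\fk_\C v$ and $\xi_0w\in W'$ are orthogonal. So $A=\|\xi_1v+\xi_0w\|$ bounds both of their norms, and
\begin{align*}
 \|\xi(v+w)\|&\ge(1-Cr)A,\\
 \|(\xi-\zeta_0-\zeta_1)(v+w)\|&=\|(\xi_0-\zeta_0)w+(\xi_1-\zeta_1)w\|\le(\eps/2+2Cr)A .
\end{align*}
The claim follows for small $r$.

\medskip\noindent\emph{Step 3: the compact set.}
For each $v$, fix $r$ as in Steps 1 and 2. Let $\cC_v\subset H_\C$ be the compact set supplied by induction for $H$, $W'$ and $\eps/2$. Choose $r'\in(0,r)$ with $\cC_vB_{r'}\subset B_r$. The image $O_v$ of $K\times B_{r'}$ under \eqref{eq:chart} is an open neighbourhood of $\C v$.

By Borel's fixed point theorem, every $K_\C$-orbit in $\mathbb P(W)$ meets some $O_v$. By compactness, finitely many sets $g_i^{-1}O_{v_i}$, with $g_i\in K_\C$, cover $\mathbb P(W)$. Put
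\[
 \cC=\{1\}\cup\bigcup_iK\,\cC_{v_i}\,K\,g_i .
\]

\medskip\noindent\emph{Step 4: verification.}
If $f$ vanishes on $\Omega$, then $\Omega$ itself is the required open set. Otherwise there are $y\in\Omega$, an index $i$ and $k\in K$ with $f(kg_iy)\in\C^\times(v+B_{r'})$, where $v=v_i$. Define
\[
 \cY'=f^{-1}\big(\C^\times(v+W')\big),\qquad f'(x)=\frac{f(x)}{\langle v,f(x)\rangle}-v\in W' .
\]
The space $\cY'$ is stable under $H_\C$, and $f'$ is continuous and $H_\C$-equivariant. The set
\[
 \Omega'=\{x\in\cY'\cap kg_i\Omega:\ f'(x)\in B_{r'}\}
\]
is nonempty and open in $\cY'$. By induction, $\cC_v\Omega'$ contains a nonempty set $\Omega''$, open in $\cY'$, on which $f'$ is $(\eps/2)$-aligned for $H$. Also $f'(\Omega'')\subset B_r$. By Step 2, $f$ is $\eps$-aligned on $K\Omega''$, and this set is contained in $\cC\Omega$.

It remains to show that $K\Omega''$ has an interior point in $\cY$. Take $x_0\in\Omega''$. The submersion \eqref{eq:chart} has a continuous local section through $(1,f'(x_0))$. For $x\in\cY$ near $x_0$, this section gives $k(x)\in K$, continuous in $x$, with $k(x_0)=1$ and $k(x)^{-1}x\in\cY'$. Since $\Omega''$ is open in $\cY'$, we have $k(x)^{-1}x\in\Omega''$ throughout a neighbourhood of $x_0$.
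\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lan}]
Decompose $\Sym^mW$ according to the number $j$ of factors in $\phi^\perp$. Let $J_m$ identify the $j$th summand isometrically with $\Sym^j\phi^\perp$. After multiplication by a phase $1+O(m^{-1/2})$, we can write
\[
 \chi=(1-\|x\|^2/m)^{1/2}\phi+x/\sqrt m,\qquad x=P_{\phi^\perp}y+O(m^{-1/2}),\quad x\perp\phi .
\]
Then
\[
 J_m\chi^{\otimes m}=\bigoplus_{j\le m}\binom mj^{1/2}\big(1-\|x\|^2/m\big)^{(m-j)/2}m^{-j/2}x^{\otimes j}.
\]
The inner product of this vector with $|x\rangle$ is the Hellinger affinity between the binomial law with parameters $m$ and $\|x\|^2/m$ and the Poisson law with mean $\|x\|^2$. It tends to one, uniformly for bounded $x$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:coherent}]
\emph{Step 1: a bound on Bayes payoffs.}
Let $\gamma_\beta$ be the probability measure on $\C^c$ with density $(\beta/\pi)^ce^{-\beta\|z\|^2}$. Let $F_\beta$ be the space of entire functions in $L^2(\gamma_\beta)$. Give $z$ the prior $\gamma_t$, and put $\beta=1+t$. For bounded measurable $u\ge0$, define
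\[
 b(u)=\sup\Big\{\int u|f|^2d\gamma_\beta:\ f\in F_\beta,\ \|f\|=1\Big\}.
\]
Every unit vector $\varphi$ of Fock space satisfies $|\langle z|\varphi\rangle|^2=e^{-\|z\|^2}|f(z)|^2$ for a unit vector $f\in F_1\subset F_\beta$. Therefore
\[
 \int u(z)|z\rangle\langle z|\,d\gamma_t\le b(u)\int|z\rangle\langle z|\,d\gamma_t .
\]
It follows that any procedure which measures $|z\rangle$, chooses an action $a$ and receives $u_a(z)$ has mean payoff at most $\sup_ab(u_a)$.

The number $b(u)$ is the norm of a Toeplitz operator on $F_\beta$. It is invariant under translations of $u$ and multiplicative for products over modes. For one mode,
\begin{equation}\label{eq:toeplitz}
 b\big(e^{-s|z|^2}\big)=\frac\beta{\beta+s},\qquad
 b\big(e^{-2s(\Ree z)^2}\big)\le\Big(\frac\beta{\beta+s}\Big)^{1/2}.
\end{equation}
The first operator is diagonal in the monomials, with eigenvalues $(\beta/(\beta+s))^{j+1}$ for $j\ge0$. For the second, $|f|^2d\gamma_\beta$ is a rescaled heterodyne law. Under it, $\Ree z$ is a homodyne outcome plus an independent $N(0,1/(4\beta))$ variable, which gives the bound. The same applies to $\Img z$.

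In the following steps, $\Delta^*$ and $\delta^*$ are any numbers larger than the two limits in the proposition. For each $L$ we take a measurement, or a measure-and-prepare channel, achieving this error on the ball of radius $L$. The prior mass outside the ball vanishes as $L\to\infty$. We let $L\to\infty$ and then $t\to0$, so the resulting inequalities hold with $\beta=1$.

\med\noindent\emph{Step 2: two quadratures.}
From one outcome, simulate the homodyne measurements of both $\Ree z_1$ and $\Img z_1$, obtaining $a$ and $a'$. Put $u=e^{-(\Ree z_1-a)^2}$ and $u'=e^{-(\Img z_1-a')^2}$. Each has mean at least $\sqrt{2/3}-\Delta^*$. We have $u+u'\le1+uu'$, and \eqref{eq:toeplitz} bounds the mean of $uu'$ by $1/2$. Hence $\Delta^*\ge\sqrt{2/3}-3/4$.

\medskip\noindent\emph{Step 3: many quadratures.}
Let $I$ be one of the $2^c$ choices of a quadrature in each mode, and let $I(z)\in\mathbb R^c$ be the vector of chosen coordinates. Call a guess $a$ successful if $\|a-I(z)\|^2\le0.3c$. Homodyne detection fails with probability
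\[
 \Pr(\chi_c^2>1.2c)\le(1.2e^{-0.2})^{c/2}\le e^{-c/130}.
\]
Let $p$ be the conditional success probability of the simulated guess for a uniformly random $I$, given $z$ and the observed outcome. Then $\E p\ge1-e^{-c/130}-\Delta^*$.

Now draw two independent choices $I,I'$ and simulate both guesses, independently given the outcome. Both succeed with probability $\E p^2$. The indicator of this event is at most
\[
 e^{0.6sc}\exp\big(-s\|a-I(z)\|^2-s\|a'-I'(z)\|^2\big).
\]
Apply Step 1 for each fixed pair $I,I'$. By \eqref{eq:toeplitz}, a mode on which the choices differ contributes the factor $(1+s)^{-1}$. A mode on which they agree contributes at most $(1+s)^{-1/2}$, because $(x-a)^2+(x-a')^2\ge2(x-\frac{a+a'}2)^2$. Taking $s=1/4$ gives
\[
 \E p^2\le\Big(e^{0.15}\,\frac{\sqrt{0.8}+0.8}2\Big)^c\le e^{-c/65}.
\]
Since $(\E p)^2\le\E p^2$, we obtain $\Delta^*\ge1-2e^{-c/130}$.

\medskip\noindent\emph{Step 4: re-preparation.}
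Preparing the state $\tau$ earns the payoff $u_\tau(z)=\langle z|\tau|z\rangle$, whose mean is at least $1-\delta^*$. By convexity it suffices to bound $b(u_\tau)$ for pure $\tau$. In that case $u_\tau=e^{-\|z\|^2}|h|^2$ with $\|h\|_{F_1}=1$.

The reproducing kernel of $F_{\beta+1}$ is the product of those of $F_1$ and $F_\beta$. Aronszajn's product theorem \cite{Aronszajn} therefore gives $\|hf\|_{F_{\beta+1}}\le\|h\|_{F_1}\|f\|_{F_\beta}$. For a unit vector $f\in F_\beta$,
\[
 \int u_\tau|f|^2d\gamma_\beta=\Big(\frac\beta{\beta+1}\Big)^c\|hf\|^2_{F_{\beta+1}}\le\Big(\frac\beta{\beta+1}\Big)^c .
\]
Thus $1-\delta^*\le2^{-c}$.
\end{proof}

\end{document}
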